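# Global Learning Dynamics of the Influencer's Game up to the Local Stability Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Competitors who divide a resource in proportion to their influence may gather at one position or separate into niches. For the influencer's game, Lovett and Fu showed that the common position is locally stable when a depth $\rho$ is below one and unstable when it is above one. We prove a global theorem with the same constant. For a Gaussian kernel and a Gaussian resource, with arbitrary covariances, in any dimension and for every player count $N\ne3$, the common position is globally asymptotically stable if and only if $\rho\le1$. For $N\ge4$ it is then also the only pure Nash equilibrium, and stochastic gradient learning reaches it almost surely. For $N=3$ we obtain these conclusions when $\rho\le3/4$. The results follow from a criterion for exponential-family kernels in which a bound on a Stein kernel replaces the scatter matrix. We also find the optimal constant for players of unequal strength and give a global criterion for arbitrary strongly log-concave kernels. Finally, for $N\geq 3$, no positive bound on $\rho$ alone can ensure global convergence.

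## 1 Introduction

Firms, candidates and species that compete for a shared resource can crowd its center or settle in separate parts of it. Hotelling [1] identified the pull toward the center for two sellers, and de Palma et al. [2] recovered it for many sellers on a segment when consumer choice is sufficiently noisy. In probabilistic voting, Lin, Enelow and Dorussen [3] obtained a convergent equilibrium under a condition that makes payoffs concave, and Merrill and Adams [4] obtained uniqueness from a contraction condition. These conditions are sufficient and do not locate the transition. Schofield [5] found exact conditions, but for local Nash equilibrium.

Lovett and Fu [6] brought such models together as the influencer's game and determined when its symmetric profile is locally stable under gradient ascent. Their criterion has since been used to calibrate mixtures of experts [7]. It leaves open whether players who start far apart ever meet, and whether asymmetric equilibria or cycles coexist with the stable profile. Nonlocal behavior and heterogeneous players are both named as open directions in [6].

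Here we show that on Gaussian landscapes the local threshold is also the global threshold, for every $N\neq3$ (Corollary 2; Appendix A). The underlying criterion (Theorem 1) has the same form as that of [6]. It applies to a class of kernels containing the Gaussian, Beta and Dirichlet families.

The closest method comes from Gaussian mixture estimation. Xu, Fazel and Du [8], following Chen et al. [9], combine Stein's identity with a squared-distance potential to prove that gradient EM converges on a single Gaussian. We borrow both ingredients. Applied directly to the game, they give a threshold that lacks the factor $(N-2)/(N-1)$ (Theorem 4). Our main step, Lemma 7, recovers this factor at all distances from equilibrium.

## 2 Results

**Influencer's game model.** Each of $N\geq 2$ players chooses a position $x_i$ in a compact convex set $\mathbb D\subset\mathbb R^L$. The resource is a probability measure $B$, and $\mathbb E$ denotes expectation over $b\sim B$. Shares and payoffs are
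$$G_i=\frac{f(x_i,b)}{\sum_jf(x_j,b)},\qquad u_i(\mathbf x)=\mathbb E[G_i].$$
With $w_i=G_i(1-G_i)$, the payoff gradient is
$$\nabla_{x_i}u_i=\mathbb E[w_i\,\nabla_x\ln f(x_i,b)].\tag{1}$$
Players follow $\dot x_i=\nabla_{x_i}u_i$, projected onto $\mathbb D$ at its boundary.

Throughout, $\ln f$ is $C^2$ in $x$, $\mathbb E\sup_{x\in\mathbb D}|\nabla_x\ln f|<\infty$, and
$$-\nabla_x^2\ln f(x,b)\succeq\underline C\succ0$$
for a fixed matrix $\underline C$. We assume that the maximizer $x^*$ of $\mathbb E\ln f(x,b)$ is interior. The *score* $z=\nabla_x\ln f(x^*,b)$ then has mean zero, and $\mathbf x^*=(x^*,\dots,x^*)$ is a rest point. In general it need not be a Nash equilibrium.

In terms of the curvature $C=-\mathbb E\nabla_x^2\ln f(x^*,b)$ and the scatter $S=\mathbb E[zz^\top]$, the depth of [6] is
$$\rho=\frac{N-2}{N-1}\,\lambda_{\max}\big(C^{-1/2}SC^{-1/2}\big).$$

**Global stability in arbitrary dimension.** Call the kernel *of exponential type* if
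$$\ln f(x,b)=x\cdot\Phi(b)-\Psi(x)+g(b).$$
The Beta and Dirichlet kernels of [6] have this form in affine coordinates on the simplex. So does the Gaussian kernel $\exp(-\frac12(b-x)^\top\Sigma^{-1}(b-x))$, for which we always take $\underline C=\Sigma^{-1}$.

A *Stein kernel* of $z$ is a symmetric matrix $K=K(z)$ such that
$$\mathbb E[z\,\varphi(z)]=\mathbb E[K\,\nabla\varphi(z)]\tag{2}$$
for every bounded $C^1$ function $\varphi$ with bounded gradient. We consider kernels with $0\preceq K\preceq\overline S$ for a constant matrix $\overline S$. Approximating linear functions in (2) gives $\mathbb EK=S$, so $K$ is a pointwise version of the scatter. A Gaussian score has $K\equiv S$.

Let $M=\max(N,4)$ for the Gaussian kernel and $M=\max(N,6)$ for other kernels of exponential type. The *global depth* is
$$\bar\rho=\frac{M-2}{M-1}\,\lambda_{\max}\big(\underline C^{-1/2}\,\overline S\,\underline C^{-1/2}\big).\tag{3}$$
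We prove that $\bar\rho\le1$ implies
$$J(\mathbf x):=-\sum_i(x_i-x^*)\cdot\nabla_{x_i}u_i(\mathbf x)>0\qquad\text{for all }\mathbf x\ne\mathbf x^*\tag{4}$$
(Theorem 1; proof in SI Section 3). This property is known as *global variational stability* [10]. It makes the distance to $\mathbf x^*$ decrease along every trajectory, which excludes cycles and asymmetric equilibria.

**Dynamics in Gaussian influencer's games.** If the kernel and the resource are both Gaussian and $N\ge4$, then $\bar\rho=\rho$. For $\Sigma=\sigma^2I$ and resource covariance $\Sigma_B$, global asymptotic stability therefore holds exactly when
$$\sigma\ge\sigma_0^*=\sqrt{\tfrac{N-2}{N-1}\,\lambda_{\max}(\Sigma_B)}$$
(Corollary 2). This includes $\sigma=\sigma_0^*$, where linearization is inconclusive.

The criterion also covers strongly log-concave and uniform resources. For the uniform resource on a cube and $N\ge4$, it gives global convergence when $\sigma\ge\sqrt{3/2}\,\sigma_0^*$. Away from equality, the conclusions persist on sufficiently fine finite grids (Corollary 3).

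Some assumption on the resource beyond its covariance is necessary. For every $N\ge3$, a small and distant patch of resource can hold two players forever while making $\rho$ arbitrarily small (Proposition 6).

**Extensions to unequal players and other kernels.** Suppose player $i$ exerts influence $\alpha_if(x_i,b)$ with strength $\alpha_i>0$. Then $\overline S\preceq\underline C$ gives (4) for all strengths, and the constant is optimal (Theorem 4).

A Stein kernel is not needed for two players, who converge globally for every admissible kernel and resource. The same holds for any number of players if the gradient of the log-kernel varies little across the resource (Theorem 5). For an isotropic Gaussian kernel and any resource of diameter $\ell$, that condition reads $\sigma>\ell/\sqrt2$.

## 3 Discussion

On Gaussian landscapes with at least four players, the depth of [6] decides whether competition ends in agreement from every starting point. No niche structure can persist before the symmetric profile loses stability. On other landscapes niches can persist at arbitrarily small depth, and the global depth (3) gives a way to rule them out.

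Two gaps remain in the player count. For three players with a Gaussian kernel and resource, we do not decide global stability in the range $3/4<\rho\le1$. For non-Gaussian kernels of exponential type, we obtain the factor $(N-2)/(N-1)$ only when $N\ge6$. The Stein bound can also be conservative for resources with well-separated modes. Their exact global threshold remains open.

## 4 Methods

**Pairwise decomposition.** We first apply (2) to express $J$ through a quadratic form in the positions, with coefficients that depend on the shares. This form is indefinite. We bound it below by a sum of terms indexed by pairs of players and show that every term has nonnegative expectation.

**Sign alternative.** For each pair we consider a weighted mean of the log-ratio of their shares. If it favors the player farther from $x^*$, the only indefinite part of the pair's term has nonnegative expectation. Otherwise, a second application of (2) produces a quantity of negative mean whose addition makes the term pointwise nonnegative. This second step uses the equal strength of the players.

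## Appendix A. Formal Theorem Statements

The standing assumptions of Section 2 apply. Complete proofs follow in the Supplementary Information.

**Theorem 1 (Global Stability in Arbitrary Dimension).** *Let the kernel be of exponential type, and let the score have a Stein kernel with $0\preceq K\preceq\overline S$. If $\bar\rho\le1$, then (4) holds. Consequently:*

*(a) $\mathbf x^*$ is a strict Nash equilibrium, and there is no other pure Nash equilibrium or rest point in $\mathbb D^N$.*

*(b) $\mathbf x^*$ is globally asymptotically stable under gradient ascent.*

*(c) Projected stochastic gradient ascent converges to $\mathbf x^*$ almost surely from every starting point, provided the gradient estimates are conditionally unbiased with uniformly bounded conditional second moments, and the steps $\eta_t>0$ satisfy $\sum\eta_t=\infty$ and $\sum\eta_t^2<\infty$.*

**Corollary 2 (Global Gaussian Threshold).** *Let the kernel and the resource be Gaussian, with covariances $\Sigma$ and $\Sigma_B$. For $N\ne3$, the profile $\mathbf x^*$ is globally asymptotically stable if and only if*
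$$\rho=\tfrac{N-2}{N-1}\,\lambda_{\max}\big(\Sigma^{-1/2}\Sigma_B\Sigma^{-1/2}\big)\le1 .$$
*All conclusions of Theorem 1 hold if $N\ge4$ and $\rho\le1$, or if $N=3$ and $\rho\le3/4$.*

**Corollary 3 (Log-Concave, Uniform and Discretized Resources).** *Let the kernel be Gaussian. Suppose that $B$ has density $e^{-W}$ on $\mathbb R^L$ with $\nabla^2W\succeq\Gamma^{-1}\succ0$, or that $B$ is uniform on $[0,1]^L$ and $\Gamma=I/8$. If $\Sigma\succeq\frac{M-2}{M-1}\Gamma$, the conclusions of Theorem 1 hold.*

*If $\Sigma\succ\frac{M-2}{M-1}\Gamma$ and $B_k\to B$ weakly with convergent second moments, they also hold for $B_k$, about its own mean, for all large $k$.*

**Theorem 4 (Players of Unequal Strength).** *Let the kernel be of exponential type, let the score have a Stein kernel with $0\preceq K\preceq\underline C$, and let $G_i\propto\alpha_if(x_i,b)$ with arbitrary $\alpha_i>0$. Then the conclusions of Theorem 1 hold. For every $N\geq2$ and $t>1$, this statement becomes false if the bound on $K$ is relaxed to $t\underline C$.*

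**Theorem 5 (Arbitrary Kernels and Resources).** *Let $\kappa=\lambda_{\min}(\underline C)$ and*
$$D=\sup\big\{|\nabla_x\ln f(x,b)-\nabla_x\ln f(x,b')|:\ x\in\mathbb D,\ b,b'\in\operatorname{supp}B\big\}.$$
*If $N=2$ or $D^2<2\kappa$, then $\mathbf x^*$ is globally asymptotically stable.*

**Proposition 6 (Insufficiency of the Local Depth).** *For every $N\ge3$ and $\rho_0>0$ there is a one-dimensional game with a Gaussian kernel, a two-point resource and $\rho<\rho_0$ that has an asymmetric rest point.*

For a matrix $A\succeq0$, write $\langle p,q\rangle_A=p^\top Aq$ and $|p|_A^2=p^\top Ap$.

**Lemma 7 (Contested-Share Inequality).** *Let $n\ge\max(2,N-2)$ be an integer. Let $z$ be a random vector with a Stein kernel $K$ such that $\Theta=\frac n{n+1}K$ satisfies $0\preceq\Theta\preceq I$. Let $\xi_1,\dots,\xi_N$ be vectors, not all zero, and let $G_i\propto\exp(\xi_i\cdot z-|\xi_i|^2/2)$ with $\sum_iG_i=1$. Then*
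$$n\sum_i\mathbb E[w_i\,\xi_i\cdot z]<\sum_i\mathbb E\Big[w_i\big(n|\xi_i|_\Theta^2+2|\xi_i|_{I-\Theta}^2\big)\Big].\tag{5}$$

## Supplementary Information

### SI 1. Elementary inequalities

Fix an integer $n\ge2$ and put $a=1/(n+1)$. For $s\in[0,1]$ define
$$m(s)=\begin{cases}2n,&n\ge3,\\ 4+(1-s)(1-2s),&n=2.\end{cases}$$

**Lemma S1.** *If $N\le n+2$ and $G_1,\dots,G_N>0$ sum to one, then*
$$\sum_{i<j}G_iG_j\,m(G_i+G_j)\le n\sum_iw_i .$$

*Proof.* Since $\sum_iw_i=2\sum_{i<j}G_iG_j$, equality holds for $n\ge3$.

Let $n=2$, so that $N\le4$. Write $s=G_i+G_j$, and let $e_3,e_4$ be the elementary symmetric polynomials in the shares. Expanding $1-s=\sum_{k\ne i,j}G_k$ gives
$$\sum_{i<j}G_iG_j(1-s)=3e_3,$$
$$\sum_{i<j}G_iG_j(1-s)s=2\sum_{i<j<k}G_iG_jG_k(G_i+G_j+G_k)=2(e_3-4e_4).$$
Hence $\sum_{i<j}G_iG_j(1-s)(1-2s)=16e_4-e_3$. This is nonpositive: $e_4=0$ for $N\le3$, and $e_3/e_4=\sum_i1/G_i\ge16$ for $N=4$. ∎

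For $\tau\in\mathbb R$ put $\theta=\tanh(\tau/2)$, and define
$$\chi(\tau)=\begin{cases}1,&\tau\le0,\\ \operatorname{sech}(\tau/2),&\tau>0,\end{cases}\qquad k(\tau)=\begin{cases}1,&\tau\le0,\\ \chi-\chi^2/2,&\tau>0.\end{cases}$$
The function $\chi$ is $C^1$, and
$$\chi\tau\le2\theta,\qquad\chi'\le0,\qquad\theta+\chi'\ge k\theta.\tag{6}$$
For $\tau\le0$, the first inequality is $\tau/2\le\tanh(\tau/2)$ and the others are equalities. For $\tau>0$, the first is $\tau/2\le\sinh(\tau/2)$ and the others follow from $\chi'=-\chi\theta/2$ and $\chi\le1$.

Define two quadratic forms in real variables:
$$F_{\chi,k}(h,\delta,y)=\delta^2-2(2-s)\delta y+m(s)y^2+4kh\delta+4\chi(1+a)h^2-8\chi hy,$$
$$H_{\chi,k}(h,d,c)=4c^2-4\theta cd+d^2+4k\theta hd+4\chi(1+a)h^2-8\chi hc.$$

**Lemma S2.** *For all $s\in[0,1]$ and $\tau\in\mathbb R$, both forms are nonnegative when $(\chi,k)=(0,0)$ and when $(\chi,k)=(\chi(\tau),k(\tau))$. Moreover, $F_{0,0}$ is positive definite in $(\delta,y)$.*

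*Proof.* Put $\beta=m(s)-(2-s)^2$. We claim that
$$\beta>0,\qquad\beta\ge(n+1)s^2,\qquad(3+4a)\beta\ge(2+s)^2.\tag{7}$$
For $n=2$ we have $\beta=1+s+s^2$ and $3+4a>4$, which gives all three. For $n\ge3$, the left side minus the right side of each inequality is concave in $s$. The endpoint values $\beta(0)=2n-4$ and $\beta(1)=2n-1$ satisfy all three, so (7) follows.

Completing the square,
$$F_{\chi,k}=\big(\delta+2kh-(2-s)y\big)^2+4\big(\chi(1+a)-k^2\big)h^2-4\big(2\chi-k(2-s)\big)hy+\beta y^2.$$
At $(\chi,k)=(0,0)$, $(1,1)$ and $(1,\frac12)$, the terms after the square are respectively
$$\beta y^2,\qquad4ah^2-4shy+\beta y^2,\qquad(3+4a)h^2-2(2+s)hy+\beta y^2 .$$
By (7) these are nonnegative, and $F_{0,0}$ is positive definite in $(\delta,y)$. This covers $\tau\le0$. The form is affine in $(\chi,k)$, and for $\tau>0$ we have the convex combination
$$(\chi,k)=(1-\chi)\,(0,0)+(\chi-\chi^2)\,(1,1)+\chi^2\,(1,\tfrac12).$$
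So $F_{\chi,k}\ge0$ for $\tau>0$ as well.

For the second form,
$$H_{\chi,k}=(2c-\theta d-2\chi h)^2+(1-\theta^2)d^2-4(\chi-k)\theta hd+4\chi(1+a-\chi)h^2 .$$
This is nonnegative when $\chi=k\in\{0,1\}$. For $\tau>0$ we have $1-\theta^2=\chi^2$ and $\chi-k=\chi^2/2$, so the last three terms equal
$$\chi^2(d-\theta h)^2+\big[4\chi(1+a-\chi)-\chi^2(1-\chi^2)\big]h^2 .$$
The bracket is nonnegative because $\chi^2(1-\chi^2)\le2\chi(1-\chi)$. ∎

Given a quadratic form $F$ and vector arguments, let $[F]_A$ be the expression obtained by replacing each product of two variables by their inner product $\langle\cdot,\cdot\rangle_A$. Diagonalizing $A$ shows that $[F]_A\ge0$ whenever $F\ge0$ and $A\succeq0$.

### SI 2. Proof of Lemma 7

**Step 1: integration by parts.** Put $y=\sum_iG_i\xi_i$ and $r_i=\xi_i-y$. Then
$$\sum_iG_ir_i=0,\qquad\nabla_zG_i=G_ir_i,\qquad\nabla_zw_i=G_i(1-2G_i)r_i .$$
By (2), the right side of (5) minus the left side is $\mathbb EQ$, where
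$$Q=\sum_i\Big(nw_i|\xi_i|_\Theta^2-(n+1)G_i(1-2G_i)\langle\xi_i,r_i\rangle_\Theta+2w_i|\xi_i|_{I-\Theta}^2\Big).$$
Substitute $\xi_i=r_i+y$ in the first two terms. The coefficient of $\langle r_i,y\rangle_\Theta$ is $(n-1)G_i+2G_i^2$, and the first part contributes zero to the sum. Thus
$$\begin{aligned}Q={}&\sum_iG_i\big((n+2)G_i-1\big)|r_i|_\Theta^2+2\sum_iG_i^2\langle r_i,y\rangle_\Theta\\&+n\sum_iw_i|y|_\Theta^2+2\sum_iw_i|\xi_i|_{I-\Theta}^2.\end{aligned}\tag{8}$$

**Step 2: decomposition into pairs.** For a pair $i\ne j$ write
$$c=\frac{\xi_i+\xi_j}2,\qquad d=\xi_i-\xi_j,\qquad\Pi=G_iG_j,\qquad s=G_i+G_j,$$
$$\tau=\ln\frac{G_i}{G_j}=d\cdot(z-c),\qquad\theta=\tanh\frac\tau2=\frac{G_i-G_j}s .$$
The vectors $c$ and $d$ are deterministic. We treat the four sums of (8) in turn.

Since $n+2\ge N$, the first sum is at least
$$\sum_{i<j}(G_i-G_j)\big(G_i|r_i|_\Theta^2-G_j|r_j|_\Theta^2\big).$$
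With $e=c-y$ we have $r_i=e+d/2$ and $r_j=e-d/2$. Using $s^2-(G_i-G_j)^2=4\Pi$ and then $s^2\ge4\Pi$, the summand is
$$s^2\,|e+\theta d/2|_\Theta^2-4\Pi|e|_\Theta^2\ \ge\ \Pi\big(4\theta\langle c-y,d\rangle_\Theta+\theta^2|d|_\Theta^2\big).$$

Since $r_i=\sum_jG_j(\xi_i-\xi_j)$, the second sum equals $\sum_{i<j}2\Pi s\theta\langle d,y\rangle_\Theta$.

By Lemma S1, the third sum is at least $\sum_{i<j}\Pi\,m(s)|y|_\Theta^2$.

The fourth sum equals $\sum_{i<j}\Pi\big(4|c|_{I-\Theta}^2+|d|_{I-\Theta}^2\big)$.

Add these and write $\langle c,d\rangle_\Theta=c\cdot d-\langle c,d\rangle_{I-\Theta}$. We obtain $Q\ge\sum_{i<j}\Pi P$, where
$$P=4\theta\,c\cdot d+\big[F_{0,0}(0,\theta d,y)\big]_\Theta+\big[H_{0,0}(0,d,c)\big]_{I-\Theta}.\tag{9}$$

**Step 3: each pair has $\mathbb E[\Pi P]\ge0$.** Exchanging $i$ and $j$ leaves $P$ unchanged, so we may assume $c\cdot d\ge0$. Write $\chi=\chi(\tau)$ and $k=k(\tau)$.

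*Case 1: $(c\cdot d)\,\mathbb E[\Pi\chi\tau]\ge0$.* The last two terms of (9) are nonnegative by Lemma S2. By (6),
$$\mathbb E[\Pi P]\ge4(c\cdot d)\,\mathbb E[\Pi\theta]\ge2(c\cdot d)\,\mathbb E[\Pi\chi\tau]\ge0.\tag{10}$$

*Case 2: $c\cdot d>0$ and $\mathbb E[\Pi\chi\tau]<0$.* Put $\gamma=c\cdot d/|d|^2>0$ and $h=\gamma d$. Then
$$h\cdot d=c\cdot d,\qquad h\cdot c=|h|^2,\qquad\gamma\tau=h\cdot z-|h|^2 .$$
The function $\Pi\chi$ is bounded and $C^1$ in $z$, with bounded gradient $\Pi\big(2\chi(c-y)+\chi'd\big)$. Applying (2) to it gives
$$0>\frac{n\gamma}{n+1}\,\mathbb E[\Pi\chi\tau]=\mathbb E[\Pi R],$$
where
$$R=2\chi\langle h,c-y\rangle_\Theta+\chi'\langle h,d\rangle_\Theta-(1-a)\chi|h|^2.$$
Since $\langle h,c\rangle_\Theta=|h|^2-\langle h,c\rangle_{I-\Theta}$, this can be written as
$$R=\chi(1+a)|h|^2-2\chi\langle h,y\rangle_\Theta-2\chi\langle h,c\rangle_{I-\Theta}+\chi'\langle h,d\rangle_\Theta .$$
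Now $0\le\langle h,d\rangle_\Theta=\gamma|d|_\Theta^2\le h\cdot d$, so (6) yields
$$\theta\,c\cdot d+\chi'\langle h,d\rangle_\Theta\ge(\theta+\chi')\,h\cdot d\ge k\theta\,h\cdot d .$$
Insert this in $P+4R$, and split $h\cdot d$ and $|h|^2$ according to $I=\Theta+(I-\Theta)$. By Lemma S2,
$$P+4R\ge\big[F_{\chi,k}(h,\theta d,y)\big]_\Theta+\big[H_{\chi,k}(h,d,c)\big]_{I-\Theta}\ge0 .$$
Therefore $\mathbb E[\Pi P]\ge-4\,\mathbb E[\Pi R]>0$.

**Step 4: strictness.** Taking $\varphi=1$ in (2) shows that $\mathbb Ez=0$. If $d\cdot z=0$ almost surely for every pair, the shares are almost surely constant. The left side of (5) is then zero and the right side is positive.

Otherwise, choose a pair for which $d\cdot z$ is not almost surely zero. Case 2 is already strict, so suppose the pair falls under Case 1. Since $\theta$ is a strictly increasing function of the centered variable $d\cdot z$, identity (2) gives
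$$0<\mathbb E[(d\cdot z)\,\theta^3]=\tfrac32\,\mathbb E\big[\theta^2(1-\theta^2)\,d^\top Kd\big].$$
Hence $|\theta d|_\Theta>0$ with positive probability. On that event $[F_{0,0}]_\Theta>0$ by Lemma S2, so the first inequality in (10) is strict. In both cases $\mathbb EQ>0$. ∎

### SI 3. Global stability

**Proof of Theorem 1.** Let $n=M-2$, and set
$$\xi_i=\underline C^{1/2}(x_i-x^*),\qquad\tilde z=\underline C^{-1/2}z .$$
Then $\tilde z$ has the Stein kernel $\tilde K=\underline C^{-1/2}K\underline C^{-1/2}$, and $\bar\rho\le1$ gives $\frac n{n+1}\tilde K\preceq I$.

Let $D_\Psi(x,x')=\Psi(x)-\Psi(x')-\nabla\Psi(x')\cdot(x-x')$. Since $\nabla^2\Psi\succeq\underline C$, both $D_\Psi(x_i,x^*)$ and $D_\Psi(x^*,x_i)$ are at least $|\xi_i|^2/2$. Put
$$v_i=D_\Psi(x_i,x^*)-|\xi_i|^2/2\ge0 .$$
For the Gaussian kernel $v_i=0$. Since $z=\Phi(b)-\nabla\Psi(x^*)$, we have
$$G_i\propto\exp\big(\xi_i\cdot\tilde z-|\xi_i|^2/2-v_i\big)$$
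and
$$\begin{aligned}(x_i-x^*)\cdot\nabla_x\ln f(x_i,b)&=\xi_i\cdot\tilde z-D_\Psi(x_i,x^*)-D_\Psi(x^*,x_i)\\&\le\xi_i\cdot\tilde z-|\xi_i|^2-v_i.\end{aligned}\tag{11}$$

Let $\mathbf x\ne\mathbf x^*$. Apply Lemma 7 in $\mathbb R^{L+1}$ to the vectors $(\xi_i,\sqrt{2v_i})$ and the random vector $(\tilde z,0)$, which has Stein kernel $\tilde K\oplus0$. As $n\ge2$, it gives
$$\sum_i\mathbb E[w_i\,\xi_i\cdot\tilde z]<\sum_i\mathbb E[w_i]\Big(|\xi_i|^2+\frac4nv_i\Big).$$
Together with (1) and (11), this yields
$$J(\mathbf x)>\Big(1-\frac4n\Big)\sum_i\mathbb E[w_i]\,v_i\ge0,$$
because either all $v_i$ vanish or $n\ge4$. This proves (4).

The consequences are standard (compare [10]), and we include the arguments.

(a) Every pure Nash equilibrium is a rest point of the projected dynamics. At a rest point, $(x^*-x_i)\cdot\nabla_{x_i}u_i\le0$ for all $i$, so $J\le0$ and $\mathbf x=\mathbf x^*$. If the other players stay at $x^*$, then (4) says that $u_i$ strictly decreases along every segment leaving $x^*$. Thus $\mathbf x^*$ is a strict Nash equilibrium.

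(b) Let $V=\frac12|\mathbf x-\mathbf x^*|^2$. Projection subtracts from $\dot x_i$ an outward normal $\nu_i$, and $\nu_i\cdot(x_i-x^*)\ge0$. Hence $\dot V\le-J$ almost everywhere. By continuity and compactness, $J$ is bounded below by a positive constant outside any neighborhood of $\mathbf x^*$. So $V$ decreases to zero.

(c) Projection is nonexpansive, so
$$\mathbb E[V_{t+1}\mid\mathcal F_t]\le V_t-\eta_tJ(\mathbf x_t)+O(\eta_t^2).$$
Adding the tail sum of the $O(\eta_t^2)$ bounds to $V_t$ gives a nonnegative supermartingale. Almost surely, therefore, $V_t$ converges and $\sum\eta_tJ(\mathbf x_t)<\infty$. Then $\liminf J(\mathbf x_t)=0$, which forces the limit of $V_t$ to be zero. ∎

**Proof of Corollary 2.** The score $z=\Sigma^{-1}(b-x^*)$ is Gaussian, so we may take $K=\overline S=S$ and $\underline C=C$. Then $\bar\rho=\rho$ for $N\ge4$ and $\bar\rho=\frac43\rho$ for $N=3$, and Theorem 1 applies. For $N=2$ we have $\rho=0$, and Theorem 5 applies.

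The converse is the linearization of [6]. With $\epsilon_i=x_i-x^*$ and $\bar\epsilon$ their average, equation (1) gives to first order
$$\dot\epsilon_i=-\frac{N-1}{N^2}\,C\epsilon_i+\frac{N-2}{N^2}\,S(\epsilon_i-\bar\epsilon).\tag{12}$$
This linear map is symmetric. It is negative definite if $\rho<1$. If $\rho>1$ it has a positive eigenvalue, so $\mathbf x^*$ is unstable. ∎

**Proof of Corollary 3.** We use the following result of Fathi [11, Corollary 2.4], which rests on an estimate of Klartag: a centered probability density $e^{-W}$ with $\nabla^2W\succeq I$ has a symmetric Stein kernel with $0\preceq K\preceq I$. Applied to $\Gamma^{-1/2}(b-x^*)$, it gives $b-x^*$ a Stein kernel between $0$ and $\Gamma$. For the cube, integration by parts gives the kernel $\operatorname{diag}\big(b_l(1-b_l)/2\big)\preceq I/8$. In both cases we may take $\overline S=\Sigma^{-1}\Gamma\Sigma^{-1}$, and then $\bar\rho\le1$.

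Under the strict inequality, $\rho\le\bar\rho<1$, so (12) is negative definite. The integrand in (1) and its $\mathbf x$-derivative are continuous and $O(1+|b|^2)$, uniformly on $\mathbb D^N$. Hence the vector fields for $B_k$ converge in $C^1(\mathbb D^N)$ to the field for $B$, and their symmetric rest points $\mathbf x_k^*$ converge to $\mathbf x^*$.

On a fixed small ball about $\mathbf x^*$, the Jacobians have negative definite symmetric part for all large $k$. Integrating along segments from $\mathbf x^*_k$ gives (4) for $B_k$ on that ball. Outside the ball $J$ has a positive lower bound, so (4) for $B_k$ follows from uniform convergence. Parts (a)–(c) use only (4). ∎

### SI 4. Unequal players and arbitrary kernels

**Proof of Theorem 4.** Keep $\xi_i,\tilde z,\tilde K$ from SI Section 3, so that $0\preceq\tilde K\preceq I$. Define $y$ and $r_i$ as in SI Section 2. Equations (1) and (11) and the identity $\nabla_{\tilde z}G_i=G_ir_i$ hold for all strengths. By (2),
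$$\begin{aligned}J&\ge\mathbb E\sum_i\Big(w_i|\xi_i|^2-G_i(1-2G_i)\langle\xi_i,r_i\rangle_{\tilde K}\Big)\\&=\mathbb E\sum_i\Big(w_i|\xi_i|_{I-\tilde K}^2+G_i^2|r_i|_{\tilde K}^2+w_i|y|_{\tilde K}^2\Big).\end{aligned}$$
The equality uses $\xi_i=r_i+y$ and $\sum_iG_ir_i=0$. The last integrand vanishes only if $(I-\tilde K)\xi_i=\tilde Kr_i=\tilde Ky=0$ for all $i$, which forces every $\xi_i=0$. This proves (4), and (a)–(c) follow as before.

For optimality, take a Gaussian kernel and resource with $\Sigma_B=t\Sigma$, so that $K=S=tC$. With $p=\alpha_1/\sum_j\alpha_j$, the Hessian of $u_1$ in $x_1$ at $\mathbf x^*$ is
$$p(1-p)\big((1-2p)S-C\big),$$
as in [5]. It is positive definite for small $p$, so $\mathbf x^*$ is not a Nash equilibrium. ∎

**Proof of Theorem 5.** By compactness, $\mathbb E[w_i]\ge w_0>0$ on $\mathbb D^N$. Write $\epsilon_i=x_i-x^*$. Strong concavity and (1) give
$$\tfrac12\tfrac{d}{dt}|\epsilon_i|^2\le\mathbb E[w_i\,\epsilon_i\cdot z]-\kappa\,\mathbb E[w_i]\,|\epsilon_i|^2.\tag{13}$$

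*Two players.* Here $w_1=w_2$. Strong concavity and monotonicity of the normal cone give
$$\tfrac12\tfrac d{dt}|x_1-x_2|^2\le-\kappa w_0|x_1-x_2|^2 .$$
The continuous function $\mathbf x\mapsto\mathbb E[w_1z]$ vanishes when $x_1=x_2$. Its norm is thus at most $\omega(|x_1-x_2|)$ for a nondecreasing $\omega$ with $\omega(0+)=0$. By (13),
$$\tfrac12\tfrac d{dt}|\epsilon_i|^2\le\omega(|x_1-x_2|)\,|\epsilon_i|-\kappa w_0|\epsilon_i|^2 .$$
These two inequalities give both stability and convergence from every starting point.

*The case $D^2<2\kappa$.* This is a contraction argument in the spirit of [4]. Let $r=\max_j|\epsilon_j|$ and $\lambda_j(b)=\ln f(x_j,b)-\ln f(x^*,b)$. Each $\lambda_j$ has oscillation at most $Dr$ on the support of $B$. Moreover,
$$\sum_j\Big|\frac{\partial\ln w_i}{\partial\lambda_j}\Big|=2|1-2G_i|\le2,$$
so $\ln w_i$ has oscillation at most $2Dr$.

For $t\in[0,1]$, let $B_t$ be the probability measure proportional to $w_i^tB$. A covariance is at most a quarter of the product of the oscillations. Since $\mathbb Ez=0$,
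$$\frac{\mathbb E[w_i\,\epsilon_i\cdot z]}{\mathbb E[w_i]}=\int_0^1\operatorname{Cov}_{B_t}(\epsilon_i\cdot z,\ \ln w_i)\,dt\le\tfrac12D^2r^2 .$$
Applying (13) to an index that attains $r$ gives $\frac12\frac d{dt}r^2\le-w_0(\kappa-D^2/2)\,r^2$ almost everywhere. Thus $r$ decays exponentially. ∎

### SI 5. Proof of Proposition 6

Take $\sigma=1$, $\mathbb D=[-1,\ell+1]$ and $B=(1-\varepsilon)\delta_0+\varepsilon\delta_\ell$ with $\varepsilon=\ell^{-3}$. Then $\rho\le\varepsilon\ell^2=1/\ell$. A player at $x$ has velocity
$$\varepsilon\,w(\ell)\,(\ell-x)-(1-\varepsilon)\,w(0)\,x,$$
where $w(b)$ is that player's value of $G(1-G)$ at $b$.

Place two players at $p\in[\ell-1,\ell]$ and the others at $q\in[0,1/\ell]$. Players at the same position have the same velocity. We check that, for large $\ell$, the field points inward on all four sides of this rectangle.

At $p=\ell$ we have $\dot p<0$, and at $q=0$ we have $\dot q>0$.

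At $p=\ell-1$, we have $w_p(\ell)\to1/4$ uniformly in $q$, while $w_p(0)\le e^{-(p^2-q^2)/2}$ decays faster than any power of $\ell$. So $\dot p>0$ for large $\ell$.

At $q=1/\ell$, a player at $q$ has share at least $1/N$ at $b=0$. Comparing with the share of a player at $p$ gives
$$w_q(0)\ge N^{-2}e^{-(p^2-q^2)/2},\qquad w_q(\ell)\le e^{-(p-q)(2\ell-p-q)/2}.$$
Hence $w_q(\ell)/w_q(0)\le N^2e^{(p-q)(p+q-\ell)}\le eN^2$, and for large $\ell$,
$$\dot q\le w_q(0)\big(eN^2\ell^{-2}-(1-\varepsilon)\ell^{-1}\big)<0 .$$

By the Poincaré–Miranda theorem the rectangle contains a rest point. It is asymmetric because $p>q$, and $\rho<\rho_0$ once $\ell>1/\rho_0$. ∎

## References

[1] H. Hotelling. Stability in competition. *Economic Journal* 39 (1929).

[2] A. de Palma, V. Ginsburgh, Y. Y. Papageorgiou, J.-F. Thisse. The principle of minimum differentiation holds under sufficient heterogeneity. *Econometrica* 53 (1985).

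[3] T.-M. Lin, J. M. Enelow, H. Dorussen. Equilibrium in multicandidate probabilistic spatial voting. *Public Choice* (1999).

[4] S. Merrill, J. Adams. Computing Nash equilibria in probabilistic, multiparty spatial models with nonpolicy components. *Political Analysis* 9 (2001).

[5] N. Schofield. The mean voter theorem: necessary and sufficient conditions for convergent equilibrium. *Review of Economic Studies* 74 (2007).

[6] M. Lovett, F. Fu. Learning dynamics of the influencer's game in resource landscapes. arXiv:2611.17148 (2026).

[7] M. Lovett, D. Lim, S. Vosoughi. Game-theoretic data allocation for expert specialization and routing. arXiv:2611.25167 (2026).

[8] W. Xu, M. Fazel, S. S. Du. Toward global convergence of gradient EM for over-parameterized Gaussian mixture models. arXiv:2407.00490 (2024).

[9] Y. Chen, D. Song, X. Xi, Y. Zhang. Local minima structures in Gaussian mixture models. *IEEE Transactions on Information Theory* 70 (2024).

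[10] P. Mertikopoulos, Z. Zhou. Learning in games with continuous action sets and unknown payoff functions. *Mathematical Programming* 173 (2019).

[11] M. Fathi. Stein kernels and moment maps. *Annals of Probability* 47 (2019); arXiv:1804.04699.
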